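\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amssymb,amsmath,amsthm,framed}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\guess}{\mathsf{guess}}
\newcommand{\suc}{\mathsf{suc}}
\newcommand{\detect}{\mathsf{detect}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{When Is Strict Timidity Necessary for\\ Perfectly Secure Message Transmission?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Secure Message Transmission (SMT), two parties communicate over $n$ channels, $t$ of which an adversary controls. Fujita, Koshiba, and Yasunaga obtained perfect SMT for $t\ge n/2$, without a public channel, against \emph{strictly timid} adversaries, who would rather let the message through than be detected while stopping it. We ask which adversaries can be deterred when they are willing to pay that price. We consider $n/2\le t<n$, static corruption, large message spaces, and timid adversaries for whom learning the message is no disadvantage. Let $L=\lfloor n/(n-t)\rfloor$.

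First, we prove a dichotomy. Fix the utilities of the outcomes in which tampering is detected. Some adversary who strictly prefers a detected failure to an undetected delivery can be deterred if and only if it prefers that nobody gets the message to one of two alternatives: that both it and the receiver get it, or that a fair coin gives it to one of them.

Next, we give an explicit impossibility threshold for any number of rounds. It is exact for adversaries who are indifferent to learning the message. It is also exact for non-rushing adversaries who value the message at least as much when the receiver lacks it. Finally, we show that against malicious adversaries the optimal trade-off between privacy error $\varepsilon$ and reliability error $\delta$ is asymptotically $\varepsilon=L(1-\delta)$.
\end{abstract}

\section{Introduction}

Two parties who share no key can communicate with unconditional security if several channels join them and the adversary controls only some. Dolev et al.~\cite{DDWY93} formalized this task as Secure Message Transmission (SMT). They showed that perfect privacy and reliability can be achieved against $t$ corrupted channels out of $n$ exactly when $t<n/2$.

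Such bounds concern an adversary who attacks at any cost. Following the work of Halpern and Teague~\cite{HT04} on rational parties, Groce et al.~\cite{GKTZ12} overcame bounds for Byzantine agreement by giving the adversary a utility function. Fujita, Koshiba, and Yasunaga~\cite{FKY} did so for SMT. Their \emph{timid} adversary gains when the transmission fails and loses when its tampering is detected. A protocol is secure if a harmless strategy is optimal for the adversary.

For $t\ge n/2$ and no public channel, the single-adversary protocol of~\cite{FKY} needs the adversary to be \emph{strictly} timid, meaning that detection costs more than failure is worth. The accompanying impossibility result applies only when detection costs less than about half of that. In between lie adversaries who would block their channels and accept the alarm. We ask which of them can be deterred.

An alarm alone does not deter them, so the answer depends on what the parties can still do \emph{after} the alarm. They can threaten to push the message through at the risk of exposing it. We study how strong this threat can be made.

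\subsection{Our Results}

Throughout, $n/2\le t<n$ and $L=\lfloor n/(n-t)\rfloor\ge2$. Rounds are synchronous, the corrupted channels are chosen before the execution, and the message space is sufficiently large. The utility is timid and does not decrease when the adversary guesses the message.

Take as a baseline the outcome in which tampering is detected and nobody obtains the message. With tampering still detected, the adversary gains $a\ge0$ if it alone obtains the message, loses $b>0$ if the receiver alone does, and loses $c$ if both do. For an additive utility, $c=b-a$. Let $\Delta$ be the amount by which the adversary prefers the baseline to a private delivery without an alarm. Strict timidity implies $\Delta<0$.

Put $\gamma=\max\{c,b-a\}$. Define $\varphi=0$ if $\gamma\le0$, and otherwise
\begin{equation}\label{eq:phi}
 \varphi=\frac1L\left(\frac{1+r+\dots+r^{L-2}}{\gamma}+\frac{r^{L-1}}{b}\right)^{-1},
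 \qquad r=\frac{(L-1)a}{\gamma}.
\end{equation}
We have $\varphi\le b/L$ in all cases. Table~\ref{tb:results} summarizes our results.

\begin{table}[t]
\centering
\caption{Perfect SMT against a Timid Adversary for $t\ge n/2$}\label{tb:results}
\medskip
\begin{tabular}{ccccc}\hline
\textbf{Adversary}&\textbf{Utility}&\textbf{Possible}&\textbf{Impossible}&\textbf{Reference}\\\hline
Rushing&Any&Strictly timid&$\Delta>b/2$&\cite{FKY}\\
Rushing&$\gamma\le0$&$\Delta<0$&$\Delta>0$&Theorems~\ref{thm:lottery}, \ref{thm:imp}\\
Rushing&$\gamma>0$&$\Delta<\kappa$, some $\kappa>0$&$\Delta>\varphi$&Theorems~\ref{thm:timed}, \ref{thm:imp}\\
Rushing&$a=0$, $c=b$&$\Delta<b/L$&$\Delta>b/L$&Corollary~\ref{cor:exact}\\
Non-rushing&$c\ge b-a$&$\Delta<\varphi$&$\Delta>\varphi$&Corollary~\ref{cor:exact}\\\hline
\end{tabular}
\end{table}

Our main result is that, for fixed $a,b,c$, some $\Delta>0$ can be tolerated if and only if $\gamma>0$ (Corollary~\ref{cor:dichotomy}). It holds for rushing adversaries, as in~\cite{FKY}. For additive utilities the condition is $b>a$, whatever the number of channels. By contrast, the obvious threat of sending the message in the clear exposes it with certainty and delivers it with probability $1/L$, so it helps only if $b>La$. Our protocol releases the message rarely, but \emph{conditioned on a release} the receiver obtains it with probability close to one, even if $t=n-1$.

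We determine the threshold exactly in two further cases. For an adversary who does not care about learning the message, it is $b/L$. For a non-rushing adversary with $c\ge b-a$, it is $\varphi$. In both cases four rounds do as well as any number of rounds. We do not determine the exact threshold for rushing adversaries in general.

The impossibility proof also applies to malicious adversaries. With privacy error $\varepsilon$, the best achievable probability of delivery tends to $\varepsilon/L$ as the message space grows (Theorem~\ref{thm:tradeoff}).

\subsection{Related Work}

The closest work is~\cite{FKY}, whose security definition we use. Its impossibility result is stated for a particular scale of utilities; the entry $b/2$ in Table~\ref{tb:results} is obtained by normalizing the least utility to zero. We know of no later improvement of either of its two bounds. Timid adversaries have since been studied for broadcast~\cite{YY23}, and covert adversaries~\cite{AL10} are an earlier model of the fear of detection. The distinction between rushing and non-rushing adversaries is familiar from robust secret sharing~\cite{FY20}.

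For malicious adversaries and $t\ge n/2$, Franklin and Wright~\cite{FW00} proved $\delta\ge\frac12(1-1/|\calM|)$, where $\calM$ is the message space. Shi et al.~\cite{SJST11} proved bounds of the form $\varepsilon+\delta\ge1-1/|\calM|$, even with limited use of a public channel. Without a public channel and for large $\calM$, Theorem~\ref{thm:tradeoff} improves the latter bound on $\varepsilon$ by the optimal factor $L$.

We borrow several tools. The first round of our protocols uses information checking~\cite{RB89}, arranged so that the uncorrupted channels agree on what was changed, as in~\cite{IOS12}. The view of a party as talking to a short list of candidates, one of them genuine, appears in interactive coding~\cite{GH14}. Scheduling messages by identity to defeat a man in the middle is due to Dolev, Dwork, and Naor~\cite{DDN00}, and we shorten identities by Linial's color reduction~\cite{Lin92}. The impossibility proof uses the sequence form of strategies~\cite{vS96} and a duality argument inspired by Kitaev's bound for coin flipping (see~\cite{GW07}).

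\subsection{Organization}

Sections~\ref{sec:smt} and~\ref{sec:game} fix the model. Section~\ref{sec:protocols} contains the protocols and Section~\ref{sec:imp} the impossibility results. Section~\ref{sec:conc} lists what remains open. One simulation argument is deferred to Appendix~\ref{sec:app}.

\section{Secure Message Transmission}\label{sec:smt}

A sender $\calS$ holds $m\in\calM$ and is joined to a receiver $\calR$ by channels indexed by $[n]=\{1,\dots,n\}$. There is no shared key and no public channel. A protocol has finitely many rounds, each with a fixed speaker. The speaker puts a symbol from a finite alphabet on each channel, and these symbols arrive before the next round. A blocked or malformed symbol is read as a fixed default symbol. At the end, $\calR$ outputs an element of $\calM\cup\{\bot\}$. All participants may sample from arbitrary finite distributions.

A \emph{$t$-adversary} is computationally unbounded and selects at most $t$ channels before the execution. It reads these channels and decides what they deliver. Its \emph{view} consists of its coins and the symbols it reads. It \emph{tampers} if a delivered symbol differs from the one sent.

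Unless stated otherwise, adversaries are \emph{rushing}: they act in a round after reading that round's symbols. A \emph{non-rushing} adversary must first decide, for each corrupted channel, either to let the symbol pass or to overwrite it with a specified symbol. It reads the symbols sent only afterwards.

\begin{definition}
A protocol is \emph{$(\varepsilon,\delta)$-SMT} against an adversary if the following hold.
\begin{itemize}
\item \emph{Correctness}: without tampering, $\calR$ always outputs $m$.
\item \emph{Privacy}: for every choice of the adversary's coins, its views under any two messages have statistical distance at most $\varepsilon$.
\item \emph{Reliability}: for every $m$, $\calR$ outputs $m$ with probability at least $1-\delta$.
\end{itemize}
\end{definition}

\section{SMT against a Rational Adversary}\label{sec:game}

\paragraph{The SMT Game.}
The protocol is run on a uniform $m\in\calM$, after which the adversary names an element of $\calM$. Either party may raise an alarm. The alarm is recorded by the game and gives the parties no additional way to communicate. The outcome consists of three bits: $\guess$ indicates that the adversary named $m$, $\suc$ that $\calR$ output $m$, and $\detect$ that an alarm was raised. For a utility function $U$, write $u(\calA)=\E[U(\guess,\suc,\detect)]$.

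\begin{definition}[\cite{FKY}]\label{def:sec}
A protocol is \emph{perfectly secure against a rational $t$-adversary with utility $U$} if it is $(0,0)$-SMT against some $t$-adversary $\calB$ satisfying $u(\calB)\ge u(\calA)$ for all $t$-adversaries $\calA$.
\end{definition}

We call $U$ \emph{deterrable} if such a protocol exists for every sufficiently large $\calM$, and \emph{undeterrable} if none exists for any sufficiently large $\calM$. The non-rushing versions restrict all adversaries accordingly. In our protocols, every adversary that never tampers can serve as $\calB$.

\subsection*{Timid Adversaries}

A utility is \emph{timid} if it is strictly decreasing in $\suc$ and in $\detect$. From now on, $U$ is timid and nondecreasing in $\guess$. Put
\[
 u_2=U(0,1,0),\qquad u_3=U(0,0,1),\qquad u_4=U(0,1,1),\qquad \Delta=u_3-u_2.
\]
The values $u_2,u_3,u_4$ are the limits, as $|\calM|\to\infty$, of those with the same names in~\cite{FKY}. Define the \emph{loss} $\ell(g,s)=u_3-U(g,s,1)$, and define $a,b,c$ by
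\[
 \ell(0,0)=0,\qquad \ell(1,0)=-a,\qquad \ell(0,1)=b,\qquad \ell(1,1)=c.
\]
The loss is nonincreasing in $g$ and increasing in $s$, so $a\ge0$, $b>0$, and $-a<c\le b$. The condition $c\ge b-a$ says that, after an alarm, guessing the message is worth at least as much when $\calR$ fails as when $\calR$ succeeds.

We write $o(1)$ for a quantity that vanishes as $|\calM|\to\infty$, at a rate depending only on $n$, $t$, and $U$.

\section{Protocols against a Timid Adversary}\label{sec:protocols}

\subsection{From Channels to Ports}

We first reduce the $n$ channels to $L$ connections at each party, one of which is secure.

\begin{definition}
In the \emph{port model}, each party has $L$ ports. The adversary chooses one port of each party to form the \emph{link}; the other ports are \emph{free}. It also gives every port a $\lambda$-bit \emph{label}, subject to the rule
\begin{equation}\label{eq:labels}
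\text{a port of $\calS$ and a port of $\calR$ have equal labels if and only if they form the link.}
\end{equation}
Each party learns only its own labels. Messages on the link are delivered unchanged and unseen. The adversary reads what is sent on free ports and supplies what they receive. It is non-rushing if it supplies the inputs of each round before reading that round's messages.
\end{definition}

A \emph{port protocol} $\pi$ is defined for every $\lambda$ and ends with a round of $\calS$. For fixed $L$ and $\calM$, its number of rounds and its message lengths must be polynomial in $\lambda$. Figure~\ref{fig:compiler} turns $\pi$ into an SMT protocol.

The compiler uses a field $\F$ of size $q$, a large power of two. A plaintext is a vector over $\F$, of a fixed positive length for each round. A coordinate $w$ is encrypted with a fresh key triple $(k_0,k_1,k_2)$ as
\[
 \bigl(w+k_0,\ k_1(w+k_0)+k_2\bigr),
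\]
that is, by a one-time pad with a one-time tag~\cite{WC81}. A ciphertext is \emph{valid} if all of its tags are correct. Let $E$ be the sum of the plaintext lengths over all rounds. Labels will have $O(n\log q)$ bits, so $E$ is polynomial in $\log q$ for fixed $n$ and $\calM$.

For large $q$, fix disjoint sets $X_0,\dots,X_n\subset\F$ of size $\lfloor q/(2n+2)\rfloor$. Outside them, fix distinct points $z_{D,e}$ for $D\subseteq[n]$ and $e\in[3E]$. Polynomials $f_1,\dots,f_n$ determine a key
\[
 K_D=\Bigl(\sum_{j\in D}f_j(z_{D,e})\Bigr)_{e\in[3E]}
\]
for each $D$. A tilde denotes a value received or computed by $\calR$.

\begin{figure}[t]
\begin{framed}
\begin{enumerate}
\item \emph{Round 1.} $\calS$ draws uniform polynomials $f_1,\dots,f_n$ of degree less than $d=10nE$ and uniform points $x_i\in X_i$. On channel $i$ it sends $f_i$, $x_i$, and $y_{ij}=f_j(x_i)$ for all $j\in[n]$. The alphabet of channel $i$ requires $x_i\in X_i$.

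$\calR$ computes $C_i=\{j:\tilde f_j(\tilde x_i)=\tilde y_{ij}\}$ for each $i$ and raises an alarm if some $C_i\ne[n]$. A set $D=\{i\in C:C_i=C\}$ of size at least $n-t$ is a \emph{cluster} with \emph{list} $C$.

\item \emph{Round 2.} $\calR$ draws a uniform $x_0\in X_0$ and sets $Y=(x_0,\tilde f_1(x_0),\dots,\tilde f_n(x_0))$. For each cluster $D$ with list $C$, it opens a port with label $(D,C,Y)$ and key $\tilde K_D$. On every channel of $D$ it sends $D$ and the encryption of $Y$. Other channels carry the default symbol.

$\calS$ examines each pair of a set $D$ and a ciphertext that arrives on at least $n-t$ channels. If the ciphertext is valid under $K_D$ and decrypts to $Y'=(x,Y'_1,\dots,Y'_n)$ with $x\in X_0$, then $\calS$ opens a port with label $(D,\{j:f_j(x)=Y'_j\},Y')$ and key $K_D$. It opens at most one port for each $D$.

Each party has opened at most $L$ ports. It adds idle ports to make $L$, giving them a label reserved for that party.

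\item \emph{Later rounds.} The parties run $\pi$. The speaker encrypts the message of each open port, prefixes the port's label, and sends the list of these pairs on all channels. For each of its open ports, the listener decrypts the first valid ciphertext bearing that port's label. A port that obtains no legal message receives a default one.

In the last round, $\calS$ appends a value to each plaintext: $m$ if it has exactly one open port, and $\bot$ otherwise. If $\calR$ has exactly one open port and obtains an appended value in $\calM$, it outputs that value. Otherwise it outputs as in $\pi$.

\item From round 2 on, the listener raises an alarm unless all $n$ received symbols are equal. The parties continue after an alarm.
\end{enumerate}
\end{framed}
\caption{The Compiler}\label{fig:compiler}
\end{figure}

\begin{lemma}\label{lem:sim}
Fix the coins of a $t$-adversary $\calA$. For each $m$, the compiled execution can be coupled with an \emph{ideal} execution so that the following hold, where $\xi=O(n^4E/q)$.
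\begin{enumerate}
\item The two executions agree until $\calA$ first tampers. Conditioned on tampering, they agree to the end with probability at least $1-\xi$.
\item The ideal execution has an alarm if and only if $\calA$ tampers.
\item The first two rounds do not depend on $m$. Given the view of $\calA$ in them, the rest of the ideal execution is a run of $\pi$ against a port adversary. This adversary does not depend on $m$, computes the view of $\calA$, and is non-rushing if $\calA$ is. Moreover, $\calR$ outputs $m$ whenever the receiver of $\pi$ does.
\item If $\calA$ does not tamper in the first two rounds, then in the ideal execution $\calR$ outputs $m$ and the view of $\calA$ is independent of $m$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{sec:app}. Since $\xi\to0$ as $q\to\infty$, it suffices to bound the loss in the port model.

\begin{lemma}\label{lem:deter}
Suppose that a port protocol gives $\E[\ell(\guess,\suc)]\ge v-o(1)$ for every $\lambda$ and every port adversary. If $\Delta<v$, then $U$ is deterrable. The same holds when all adversaries are non-rushing.
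\end{lemma}
\begin{proof}
Let $\calB$ never tamper. By Lemma~\ref{lem:sim}, the compiled protocol is $(0,0)$-SMT against $\calB$, and $u(\calB)\ge u_2$.

Fix the coins of $\calA$ and let $p$ be the probability that it tampers. Consider its conditional expected utility in the ideal execution. This equals $u(\calB)$ if it never tampers, and $u_4+o(1)$ if it first tampers after round 2. It is at most $u_3-v+o(1)$ if it tampers earlier.

Since $u_2>\max\{u_4,u_3-v\}$, there is a $\zeta>0$, independent of $\calA$, such that the ideal utility is at most $u(\calB)-p\zeta$ for all large $\calM$. Hence
\[
 u(\calA)\le u(\calB)-p\zeta+p\,\xi\,(\max U-\min U),
\]
which is at most $u(\calB)$ for large $q$.
\end{proof}

\subsection{A Four-Round Protocol}

In the protocol of Figure~\ref{fig:lottery}, the receiver requests the message on one random port. The adversary can obtain the message by forging requests. However, each forged request also makes the sender more likely to answer the genuine one.

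\begin{figure}[t]
\begin{framed}
The parameters are $p_1,\dots,p_L\in[0,1]$, and $p_0=0$.
\begin{enumerate}
\item $\calR$ picks a uniform port $J$, sends $1$ on it, and sends $0$ on the others.
\item Let $F$ be the set of ports on which $\calS$ receives $1$. With probability $p_{|F|}$, $\calS$ \emph{releases} $m$ by sending it on all ports of $F$. Every port that does not carry $m$ carries $\bot$. $\calR$ outputs what it receives on $J$.
\end{enumerate}
\end{framed}
\caption{The Lottery Protocol}\label{fig:lottery}
\end{figure}

\begin{theorem}\label{thm:lottery}
The utility $U$ is deterrable by a four-round protocol in each of the following cases:
\begin{enumerate}
\item $\Delta<\max\{0,\ (c-(L-1)a)/L\}$;
\item $L=2$, $c>0$, and $\Delta<c(b-a)/(2b)$;
\item adversaries are non-rushing, $c\ge b-a$, and $\Delta<\varphi$.
\end{enumerate}
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:deter} to the lottery protocol. Condition on the first round and on the decision to release, which are independent of $m$. The expected loss is always at least $-a$, and it is at least $-o(1)$ if no free port carries $m$. If $J$ is the link and $\calS$ releases, it is at least $c$. If in addition $|F|=1$, it is $b-o(1)$.

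For case 1, taking $p_1=\dots=p_L=0$ gives $v=0$, and taking $p_1=\dots=p_L=1$ gives $v=(c-(L-1)a)/L$.

For case 2, take $p_1=c/b$ and $p_2=1$. If $J$ is the link, the expected loss is at least $c-o(1)$ whichever bit the adversary delivers. Otherwise it is at least $-ac/b-o(1)$. The two events are equally likely.

For case 3, we may assume $c=\gamma>0$, since otherwise $\varphi=0$ and case 1 applies. Set
\[
 p_1=\frac{L\varphi}{b},\qquad p_{k+1}=\frac{L\varphi}{c}+rp_k\quad(1\le k<L).
\]
As $c\le b$, we have $p_2\ge p_1$, and by induction the sequence is nondecreasing. By~\eqref{eq:phi}, $p_L=1$, so the $p_k$ are probabilities. Let $k$ be the number of free ports on which the adversary delivers $1$. Since it is non-rushing, $k$ is independent of $J$. Given $k$, the expected loss is, up to $o(1)$, at least
\[
 \frac{bp_1}{L}=\varphi\quad\text{if }k=0,\qquad\text{and}\qquad
 \frac{cp_{k+1}-(L-1)ap_k}{L}=\varphi\quad\text{if }k\ge1.\qedhere
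\]
\end{proof}

\subsection{A Protocol for Every $\gamma>0$}

A rushing adversary sees whether $J$ is a free port before it forges its requests. We now limit the use of such knowledge. Each port makes its request independently, at a time determined by its label, and early requests are far rarer than late ones. By~\eqref{eq:labels}, a free port of $\calS$ never shares its time with a free port of $\calR$. Thus, when the adversary forges a request, the real requests it may already have seen are too rare to help it.

\paragraph{Shortening the Labels.}
We first make the number of labels depend only on $L$. Regard a $\lambda$-bit label as a polynomial $P$ of degree less than $\lambda$ over $\F_2$, and put $k=\lceil\log_2(L^2\lambda)\rceil$. The sender sends the list of its $L$ labels on every port.

For each of its own ports, with label $P$, the receiver finds the first $x\in\F_{2^k}$ such that $P(x)\ne P'(x)$ for all received labels $P'\ne P$. Such a point exists because at most $L^2(\lambda-1)$ points are excluded. It sends $x$ on that port. Each party then replaces the label $P$ of each port by $(x,P(x))$, where $x$ is the point sent or received on that port.

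The true labels of $\calS$ reach $\calR$ over the link, so~\eqref{eq:labels} is preserved with certainty. The new labels have $2k$ bits. We repeat this step as long as $2k<\lambda$. At the end, $\lambda\le2\lceil\log_2(L^2\lambda)\rceil$, so the labels can be regarded as elements of $[N]$ for some $N=N(L)$.

\paragraph{The Protocol.}
For $\nu\in(0,1/3)$, define
\[
 w_{N+1}=1,\qquad w_\tau=\frac{\nu}{L}(\nu w_{\tau+1})^L\quad(\tau=N,\dots,1),\qquad \theta=(\nu w_1)^L.
\]
The protocol is given in Figure~\ref{fig:timed}. Every score in it lies in $[1,1/(\nu w_1)]$, so the release probability lies in $[\theta,1]$.

\begin{figure}[t]
\begin{framed}
\begin{enumerate}
\item The parties shorten their labels to elements of $[N]$.
\item $\calR$ \emph{flags} each port independently, with probability $w_\tau$ if its label is $\tau$. It then speaks in $N$ consecutive rounds, called \emph{slots}. In slot $\tau$ it sends $1$ on the flagged ports with label $\tau$, and $0$ on all other ports.
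\item A port of $\calS$ with label $\tau$ has \emph{score} $1/(\nu w_\tau)$ if it receives $1$ in slot $\tau$, and score $1$ otherwise. $\calS$ \emph{releases} with probability $\theta$ times the product of its $L$ scores. If it does not release, it sends $\bot$ on every port. A release takes one of two forms, fixed in advance.
\begin{itemize}
\item \emph{Plain}: every port carries $m$.
\item \emph{Decoy}: one uniformly chosen port carries $m$, and the others carry independent uniform elements of $\calM$.
\end{itemize}
\item If exactly one port is flagged, $\calR$ outputs what it receives there. Otherwise it outputs $\bot$.
\end{enumerate}
\end{framed}
\caption{The Timed Protocol}\label{fig:timed}
\end{figure}

\begin{lemma}\label{lem:release}
Against every port adversary, conditioned on a release, the link is the only flagged port with probability at least $1-3\nu$.
\end{lemma}
\begin{proof}
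It suffices to prove this for fixed coins of the adversary, which also fixes the shortened labels. Let $Z$ be the product of the scores of the free ports of $\calS$. It is a function of the flags of the free ports of $\calR$, and so it is independent of the flag of the link. Let $Z_0$ be its value when no free port is flagged. That event has probability at least $1-Lw_N\ge1-\nu$.

Suppose that the smallest label of a flagged free port is $\tau$. Before slot $\tau$, the adversary has the same view as when no free port is flagged. Hence the free ports of $\calS$ with labels below $\tau$ have the same scores as in $Z_0$. By~\eqref{eq:labels}, none has label $\tau$. Each of the others has score at most $1/(\nu w_{\tau+1})$, and contributes a factor of at least $1$ to $Z_0$. Therefore
\[
 Z\le Z_0(\nu w_{\tau+1})^{-L}=\frac{\nu Z_0}{Lw_\tau}.
\]
A port with label $\tau$ is flagged with probability $w_\tau$. Summing over the free ports of $\calR$ gives $\E[Z]\le(1+\nu)Z_0$.

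The score of the link has expectation at most $1+1/\nu$, and the event that the link is flagged contributes exactly $1/\nu$ to it. The conditional probability in the statement is thus at least
\[
 \frac{\theta\,(1/\nu)(1-\nu)Z_0}{\theta\,(1+1/\nu)(1+\nu)Z_0}=\frac{1-\nu}{(1+\nu)^2}\ge1-3\nu.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:timed}
If $\gamma>0$, then there is a $\kappa>0$, depending only on $L,a,b,c$, such that $U$ is deterrable whenever $\Delta<\kappa$.
\end{theorem}
\begin{proof}
Everything up to and including the decision to release is independent of $m$. Condition on it. Without a release, the expected loss is at least $-o(1)$. Let $I$ be the indicator that the link is the only flagged port.

Suppose that $c>0$, and use plain releases. The loss after a release is at least $c$ if $I=1$, and at least $-a$ otherwise. By Lemma~\ref{lem:release}, the overall expected loss is at least $\kappa-o(1)$ for $\kappa=\theta\,((1-3\nu)c-3\nu a)$, where we choose $\nu$ small enough that $\kappa>0$.

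Otherwise $b>a$, and we use decoy releases. With probability $1/L$ the link carries $m$. The adversary's view is then independent of $m$, and the expected loss is at least $bI-o(1)$. In the remaining case, the adversary sees $L-1$ independent uniform values, and the position of $m$ among them is uniform and independent of those values. They are distinct except with probability $o(1)$, so it guesses $m$ with probability at most $1/(L-1)+o(1)$.

Since $\ell(g,s)\ge-ag$, the expected loss after a release is at least $(bI-a)/L-o(1)$. We can therefore take $\kappa=\theta\,((1-3\nu)b-a)/L$, with $\nu$ small enough that $\kappa>0$. In both cases Lemma~\ref{lem:deter} completes the proof.
\end{proof}

\section{Impossibility Results}\label{sec:imp}

Fix an arbitrary protocol. Partition the channels into $L$ \emph{bundles}, each of size at least $n-t$. An adversary can corrupt all bundles but one. We show that, against suitable fake senders, the receiver behaves on each bundle as though it had decided by an initial coin toss whether to accept a message there. This reduces any number of rounds to the situation of the lottery protocol.

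\subsection{A Normal Form for the Receiver}

Let $x$ range over the complete transcripts of one bundle. A \emph{strategy} for the sender's end is described by the probability $\sigma(x)$ that it produces the sender's part of $x$ when fed the receiver's part. These vectors form a polytope, the convex hull of the deterministic strategies.

A \emph{machine} at the receiver's end is described by the probability $\rho(x,m)$ that it produces the receiver's part of $x$ and outputs $m$ when fed the sender's part. Describe $\calR$ itself by $R(x_1,\dots,x_L,m)$ in the same way. When independent participants are connected, the probability of an outcome is the product of their descriptions.

A \emph{uniform sender} draws a uniform $m\in\calM$ and then runs a strategy $\sigma^m$. Put $\Gamma=|\calM|^{1/3}$ and $\eta=(L^2+1)/\Gamma$.

\begin{lemma}\label{lem:mark}
There are strategies $\sigma_1,\dots,\sigma_L$ and positive numbers $A_1,\dots,A_L$ with sum $1$ such that the following holds. Let $\rho_i$ be the machine on bundle $i$ that consists of $\calR$ with $\sigma_j$ attached to each bundle $j\ne i$. Then $\rho_i$ can \emph{mark} its runs, at random as a function of its transcript and output, so that
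\begin{enumerate}
\item against every strategy, the run is marked with probability at most $A_i$;
\item against every uniform sender, the probability that $\rho_i$ outputs the sender's message in an unmarked run is at most $\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each bundle $i$, define two polytopes of nonnegative vectors $\tau(x,m)$, where $m\in\calM$:
\begin{align*}
 P_i&=\{\tau:\ \text{for some strategy $\sigma$, }\tau(x,m)\le\sigma(x)\text{ for all }x,m\},\\
 Q_i&=\{\tau:\ \text{for some uniform sender, }\tau(x,m)\le\Gamma\sigma^m(x)/|\calM|\text{ for all }x,m\}.
\end{align*}
Consider an auxiliary game with $L$ players. Player $i$ chooses a strategy $\sigma_i$ and a vector $\tau_i\in Q_i$ with $\tau_i(x,m)\le\sigma_i(x)$ for all $x,m$. The strategies are attached to $\calR$. If $\calR$ outputs $m\in\calM$, each player $i$ independently \emph{wins} with probability $\tau_i(x_i,m)/\sigma_i(x_i)$. Its payoff is its probability of winning,
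\[
 B_i=\sum_{x_1,\dots,x_L,m}\tau_i(x_i,m)\,R(x_1,\dots,x_L,m)\prod_{j\ne i}\sigma_j(x_j).
\]
Each player chooses from a polytope, and the payoffs are multilinear. So the game has a Nash equilibrium, and we fix one. In it, $B_i=\max_{\tau\in P_i\cap Q_i}\langle\tau,\rho_i\rangle$.

The probability that two given players $i,j$ both win is the same sum with $\tau_j(x_j,m)$ in place of $\sigma_j(x_j)$. Bound $\tau_i$ and $\tau_j$ using $Q_i$ and $Q_j$. For each $m$, the sum over transcripts is then at most $\Gamma^2/|\calM|^2$ times a probability. Hence both win with probability at most $\Gamma^2/|\calM|=1/\Gamma$. The number of winners is at most one plus the number of pairs of winners, so
\[
 \sum_iB_i\le1+\binom L2\frac1\Gamma<\omega,\qquad\text{where }\omega=1+L^2/\Gamma.
\]
Choose numbers $A_i>B_i/\omega$ with sum $1$.

Write $h_P(\alpha)=\max_{\tau\in P}\langle\tau,\alpha\rangle$. By linear programming duality, two intersecting polytopes satisfy $h_{P\cap Q}(\rho)=\min_{\alpha+\beta=\rho}(h_P(\alpha)+h_Q(\beta))$. Thus, on the coordinates with $m\in\calM$,
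\[
 \rho_i=\alpha+\beta,\qquad h_{P_i}(\alpha)+h_{Q_i}(\beta)=B_i\le1.
\]
Both polytopes are downward closed in the nonnegative orthant. Their support functions are therefore nonnegative, monotone, and dependent only on the positive part of the argument. Consequently, truncating each coordinate of $\alpha$ to $[0,\rho_i(x,m)]$, and setting $\beta=\rho_i-\alpha$, increases neither term. We may thus assume $\alpha,\beta\ge0$.

Mark a run with transcript $x$ and output $m\in\calM$ with probability $\alpha(x,m)/(\omega\rho_i(x,m))$. Do not mark runs with output $\bot$. Against any strategy, a mark has probability at most $h_{P_i}(\alpha)/\omega\le A_i$. The unmarked weight is $\beta+(1-1/\omega)\alpha\le\beta+(\omega-1)\rho_i$. So the probability in the second claim is at most $h_{Q_i}(\beta)/\Gamma+\omega-1\le\eta$.
\end{proof}

The mark is decided at the end of a run. The next lemma moves the decision to the beginning.

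\begin{lemma}\label{lem:flag}
For each $i$, there are machines $\rho_i^0,\rho_i^1$ with $\rho_i=A_i\rho_i^1+(1-A_i)\rho_i^0$ such that, against every uniform sender,
\[
 (1-A_i)\Pr[\text{$\rho_i^0$ outputs the sender's message}]\le\eta.
\]
\end{lemma}
\begin{proof}
Consider the tree of partial transcripts, with a last move in which $\rho_i$ chooses its output and mark. At its own nodes, $\rho_i$ moves from $z$ to a child $z'$ with a conditional probability $p(z'|z)$ that does not depend on the sender's strategy. Let $V(z)$ be the largest probability of a mark that a sender can achieve from $z$. It is the maximum over the children at a sender's node and the $p$-average at a receiver's node. At the root it is at most $A_i$.

Define $T$ from the root down, starting with the value $A_i$. The children of a sender's node inherit its value. At a receiver's node, put
\[
 1-T(z')=(1-V(z'))\,\frac{1-T(z)}{1-V(z)},
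\]
where the fraction is read as $0$ if $V(z)=1$. By induction, $V\le T\le1$. At each receiver's node, $T(z)$ is the $p$-average of $T(z')$. At each marked leaf, $T=1$.

Let $\rho_i^1$ move with probabilities $p(z'|z)T(z')/T(z)$, and let $\rho_i^0$ move with probabilities $p(z'|z)(1-T(z'))/(1-T(z))$. Neither machine reaches a node where its denominator vanishes. The products telescope, so $A_i\rho_i^1$ and $(1-A_i)\rho_i^0$ give each leaf $T$ and $1-T$ times its original weight, respectively. The second weight vanishes on marked leaves, and Lemma~\ref{lem:mark} gives the claim.
\end{proof}

\paragraph{The Attacks.}
For $F\subseteq[L]$, let $\calE_F$ be the experiment in which $\calS$, holding a uniform $m$, is connected to $\rho_j^1$ on the bundles $j\in F$ and to $\rho_j^0$ on the others. Let $W$ be the set of $j\in F$ whose machines output $m$. Put $\mu(F)=\E[|W|]/|F|$ and $\mu(\emptyset)=0$.

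For $i\in[L]$ and $G\subseteq[L]\setminus\{i\}$, the adversary $\calA_{i,G}$ corrupts every bundle $j\ne i$. Toward $\calR$ it runs $\sigma_j$. Toward $\calS$ it independently runs $\rho_j^1$ if $j\in G$, and $\rho_j^0$ otherwise. It guesses the output of a uniformly chosen machine in $G$, or an arbitrary message if $G=\emptyset$ or that output is $\bot$. This adversary is non-rushing.

By Lemma~\ref{lem:flag}, the attack is distributed as $\calE_{G\cup\{i\}}$ with probability $A_i$ and as $\calE_G$ otherwise, where machine $i$ supplies the output of $\calR$. The second branch contributes at most $\eta$ to $\Pr[\suc=1]$, because $\calS$ together with the other machines is a uniform sender on bundle $i$.

\subsection{Timid Adversaries}

\begin{theorem}\label{thm:imp}
If $\Delta>\varphi$, then $U$ is undeterrable, even when adversaries are non-rushing.
\end{theorem}
\begin{proof}
Suppose that a protocol satisfies Definition~\ref{def:sec}. Perfect privacy and reliability against $\calB$ give $u(\calB)\le u_2+o(1)$. Timidity gives $u(\calA)\ge u_3-\E[\ell(\guess,\suc)]$ for every $\calA$. Hence every attack has expected loss at least $\Delta-o(1)$.

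For $i\in F$, let $\ell_i(F)$ be the expected loss of $\calA_{i,F\setminus\{i\}}$ in the branch $\calE_F$. In the other branch, use the inequality $\ell(g,s)\le-ag+(a+b)s$. This gives
\begin{equation}\label{eq:attack}
 A_i\,\ell_i(F)-(1-A_i)\,a\,\mu(F\setminus\{i\})\ge v\qquad(i\in F),
\end{equation}
where $v=\Delta-o(1)-(a+b)\eta$. For large $\calM$, we have $v>\varphi\ge0$.

Let $k=|F|$. Put $\gamma_1=b$, and $\gamma_k=\gamma$ for $k\ge2$. We claim that
\begin{equation}\label{eq:average}
 \frac1k\sum_{i\in F}\ell_i(F)\le\gamma_k\,\mu(F).
\end{equation}
For $k=1$, this follows from $\ell(g,s)\le bs$. For $k\ge2$, the left side averages over ordered pairs of distinct machines in $F$, one supplying the output and the other the guess. Given $|W|=w$, this average is at most
\[
 \frac{c\,w(w-1)+(b-a)\,w(k-w)}{k(k-1)}\le\gamma\,\frac wk,
\]
which proves~\eqref{eq:average}. If $\gamma\le0$, then \eqref{eq:attack} and~\eqref{eq:average} contradict each other at $F=[L]$.

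Now let $\gamma>0$, and put $y_i=(1-A_i)/A_i$. The two inequalities give
\[
 \gamma_k\,\mu(F)\ge\frac1k\sum_{i\in F}\left(\frac v{A_i}+a\,y_i\,\mu(F\setminus\{i\})\right).
\]
Iterate this from $F=[L]$. For a uniformly random ordering $i_1,\dots,i_L$ of $[L]$, we obtain
\[
 1\ge\mu([L])\ge v\sum_{s=1}^L\frac{a^{s-1}}{\gamma_L\cdots\gamma_{L-s+1}}\;
 \E\!\left[\frac{y_{i_1}\cdots y_{i_{s-1}}}{A_{i_s}}\right].
\]
Since $\sum_iA_i=1$, the AM--GM inequality gives $\prod_iA_i\le L^{-L}$. It also gives $1-A_i\ge(L-1)\prod_{j\ne i}A_j^{1/(L-1)}$, and hence $\prod_iy_i\ge(L-1)^L$. Applying AM--GM once more, over the orderings,
\[
 \E\!\left[\frac{y_{i_1}\cdots y_{i_{s-1}}}{A_{i_s}}\right]
 \ge\Bigl(\prod_iy_i\Bigr)^{(s-1)/L}\Bigl(\prod_iA_i\Bigr)^{-1/L}\ge L(L-1)^{s-1}.
\]
Substituting and comparing with~\eqref{eq:phi} yields $1\ge v/\varphi$, a contradiction.
\end{proof}

Combining Theorems~\ref{thm:lottery}--\ref{thm:imp} gives the characterizations stated in the introduction.

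\begin{corollary}\label{cor:dichotomy}
Fix the utilities of the four outcomes with $\detect=1$. They extend to a deterrable timid utility with $\Delta>0$ if and only if $c>0$ or $b>a$.
\end{corollary}
\begin{proof}
Every $\Delta<b$ arises from some extension: set $U(0,1,0)=u_3-\Delta$, and choose $U(1,1,0)<U(0,0,0)<U(1,0,0)$ sufficiently large. Now apply Theorems~\ref{thm:timed} and~\ref{thm:imp}.
\end{proof}

\begin{corollary}\label{cor:exact}
If $a=0$ and $c=b$, and in particular if $U$ does not depend on $\guess$, then $U$ is deterrable for $\Delta<b/L$ and undeterrable for $\Delta>b/L$. If adversaries are non-rushing and $c\ge b-a$, then $U$ is deterrable for $\Delta<\varphi$ and undeterrable for $\Delta>\varphi$.
\end{corollary}

For rushing adversaries with $c=\gamma>0$ and $r<1$, the first case of Theorem~\ref{thm:lottery} tolerates every $\Delta$ below $c(1-r)/L\ge(1-r^{L-1})\varphi$. In that range the threshold is determined within a factor of $1-r^{L-1}$.

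\subsection{Malicious Adversaries}

\begin{theorem}\label{thm:tradeoff}
Every protocol that is $(\varepsilon,\delta)$-SMT against all $t$-adversaries satisfies
\[
 \varepsilon\ge L(1-\delta)-L\eta-1/|\calM|.
\]
Conversely, for every $\calM$, $\varepsilon\in[0,1]$, and $\xi>0$, some four-round protocol is $(\varepsilon+2\xi,\ 1-\varepsilon/L+\xi)$-SMT against all $t$-adversaries.
\end{theorem}
\begin{proof}
Choose $i$ with $A_i\le1/L$, and choose any $j\ne i$. Reliability against $\calA_{i,\emptyset}$ and $\calA_{i,\{j\}}$ gives $1-\delta\le A_i\Pr[i\in W]+\eta$ in both $\calE_{\{i\}}$ and $\calE_{\{i,j\}}$. The attack $\calA_{j,\{i\}}$ is a mixture of these two experiments, and it guesses correctly whenever $i\in W$. It therefore guesses $m$ with probability at least $L(1-\delta-\eta)$. By privacy, this probability is at most $\varepsilon+1/|\calM|$.

For the converse, use the lottery protocol with $p_1=\dots=p_L=\varepsilon$. The release coin can be tossed in advance. With probability $1-\varepsilon$ nothing sent depends on $m$, and with probability at least $\varepsilon/L$ the receiver outputs $m$. Now apply Lemma~\ref{lem:sim} with $q$ large.
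\end{proof}

The same proof shows that the risk of exposure after tampering cannot be removed from our protocols. If privacy is perfect against \emph{all} $t$-adversaries, then one of $\calA_{i,\emptyset}$ and $\calA_{i,\{j\}}$ has $\Pr[\suc=1]=o(1)$. Its utility is at least $u_3-o(1)$, so for large $\calM$ such a protocol cannot tolerate any fixed $\Delta>0$.

\section{Conclusions}\label{sec:conc}

Against static corruption of at least half of the channels, and for large message spaces, one can go strictly beyond strict timidity exactly when $\gamma>0$. The parties do so by continuing after an alarm and risking the privacy of the message. In equilibrium the threat is never carried out, and the transmission is perfectly private and reliable.

Several questions remain open. We do not know the exact threshold for rushing adversaries when $\gamma>0$ and $(a,c)\ne(0,b)$. The margin $\kappa$ given by our timed protocol is extremely small. Some decay is unavoidable, since $\varphi\le b/(Lr^{L-1})$ when $r>0$, but the gap is large. For non-rushing adversaries, the exact threshold is open when $b-a>\max\{c,0\}$. We have also not treated utilities that lie exactly at a threshold, or the security of our protocols under adaptive corruption.

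\appendix
\section{Proof of Lemma~\ref{lem:sim}}\label{sec:app}

Let $H$ be the set of uncorrupted channels, so $|H|\ge n-t\ge1$. For $j\in H$, the polynomial $f_j$ is used only through its values. It is evaluated at no more than $2n$ points in round 1, at $x_0$, at no more than $L$ points for labels, and at no more than $6LE$ points for keys. These are at most $d$ points in all.

Any $d$ values of $f_j$ at distinct points, even adaptively chosen ones, are independent and uniform. We may therefore treat $f_j$, for $j\in H$, as a uniformly random function. The keys $K_D$ of the sets $D$ that meet $H$ are then uniform. They are independent of one another and of the values of the $f_j$ on $X_0\cup\dots\cup X_n$.

\paragraph{The Ideal First Round.}
In the ideal execution, $\calR$ leaves $j$ out of $C_i$, without a test, in two cases: if $i\in H$ and $\tilde f_j\ne f_j$, or if $j\in H$ and $\tilde x_i\ne x_i$. It also redraws $x_0$ until $\tilde f_j(x_0)\ne f_j(x_0)$ for every $j$ with $\tilde f_j\ne f_j$.

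Condition on the adversary's view of round 1. The points $x_i$, for $i\in H\cup\{0\}$, are uniform in $X_i$, and distinct polynomials agree at fewer than $d$ points. For $j\in H$ and $\tilde x_i\in X_i\setminus\{x_i\}$, the value $f_j(\tilde x_i)$ is uniform. So these changes have an effect with probability at most $n(n+1)d/|X_0|+n^2/q$. They have no effect without tampering.

All sets $C_i$ are now determined by the adversary's view. For $i\in H$, the set $C_i$ equals $C^*=\{j:\tilde f_j=f_j\}\supseteq H$. Hence there is a cluster $D^*$ with list $C^*$ and $H\subseteq D^*\subseteq C^*$. In particular, $\tilde K_{D^*}=K_{D^*}$. Clusters are disjoint, so every other cluster avoids $H$.

\paragraph{The Ideal Later Rounds.}
A ciphertext checked under the key of a set $D$ that meets $H$ is declared invalid, unless $D=D^*$ and it is the ciphertext that the other party produced for $D^*$ in that round. The latter always arrives on all channels of $H$. Thus both parties open a port for $D^*$, and its messages are delivered unchanged. Every other open port belongs to a set avoiding $H$, whose key the adversary knows.

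The ciphertexts for $D^*$ are uniform and are independent of the plaintexts and of the multipliers $k_1$. The keys of the other sets meeting $H$ are never used. So these multipliers and keys remain uniform given the entire ideal view.

It follows that each ciphertext declared invalid would have been valid with conditional probability at most $1/q$. Indeed, if $D\ne D^*$, the required tag is uniform. If $D=D^*$, a genuine coordinate $(s_1,s_2)$ can be replaced by a different pair $(s_1',s_2')$ only when $s_2'-s_2=k_1(s_1'-s_1)$. There are at most $n^2E$ checks, and none is affected before the first tampering. Together with the bound for round 1, this proves claim 1.

\paragraph{Alarms.}
Suppose that the adversary tampers in round 1. If it changes some $f_j$, then $j\notin C^*$. If it changes some $x_i$, then $C_i$ avoids $H$. If it changes only values $y_{ij}$, the corresponding tests fail. In each case $\calR$ raises an alarm.

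If it does not tamper in round 1, the only cluster is $[n]$, and in every later round the speaker sends one symbol on all channels. Any tampering then conflicts with the channels of $H$. There is no alarm without tampering. This proves claim 2.

\paragraph{The Port Adversary.}
Take the two ports for $D^*$ as the link. By the choice of $x_0$, any label of $\calS$ whose third component is $Y$ has second component $C^*$. The only cluster with list $C^*$ is $D^*$. Thus $(D^*,C^*,Y)$ is the only label common to the two parties, and it occurs once at each. This is~\eqref{eq:labels}.

Given the view of $\calA$ in the first two rounds, the port adversary samples the rest of these rounds, apart from the keys of sets meeting $H$. This determines the labels and the link. It then runs $\calA$, uses uniform ciphertexts for the link, and performs encryption and decryption on the free ports itself. If $\calS$ has an open free port, the value appended in the last round is $\bot$, so no knowledge of $m$ is needed. The simulation is exact.

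A list that $\calA$ lets pass contains only labels of the speaker, so by~\eqref{eq:labels} it supplies nothing to a free port of the listener. The inputs of the free ports therefore depend only on the overwriting symbols. Hence the port adversary is non-rushing if $\calA$ is.

Finally, if $\calR$ has just one open port, that port is the link and the appended value is $m$ or $\bot$. This proves claim 3. If there is no tampering in the first two rounds, each party has just one open port. Then the appended value is $m$, and $\calA$ subsequently sees only the label of the link and uniform ciphertexts. This proves claim 4. \qed

\end{document}
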